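# How few fermions make a hard edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near an infinite wall, the correlations of $N$ non-interacting fermions converge to the hard-edge kernel. In a flat box the corrections are algebraic in $N$. We determine how far this convergence can be improved, in one dimension and at zero temperature, when the potential may be adapted to an observation window $[0,L]$, measured in units of $1/k_F$. For fixed $\varepsilon\le 1/2$, the least number of fermions that reproduces the kernel on the window within $\varepsilon$ in operator norm is $\frac L\pi+\frac1{2\pi^2}\ln\frac{1-\varepsilon}{\varepsilon}\ln L+o(\ln L)$. For the full quantum state of the window there is a sharp threshold at $\frac L\pi+\frac1{2\pi^2}\ln L\ln\ln L$, attained by an explicit monotone potential with an inverse-square tail. For all $N\ge1$ and $L\ge1$ we find the best possible error up to a logarithmic factor. At fixed $L$ it is $(eL/8N)^{4N}N^{O(1)}$. In dimension $d\ge2$, by contrast, a box potential depending only on the distance to a flat wall can keep at most a fraction $2\varepsilon$ of its fermions in the window.

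## 1. Introduction and main results

### 1.1 General introduction and motivations

The ground state of $N$ non-interacting spinless fermions is described by the kernel $K_N(x,y)=\sum_{j\le N}\phi_j(x)\phi_j(y)$, built from the lowest eigenfunctions of the trap. Its local limits are the kernels of random matrix theory. Lacroix-A-Chez-Toine, Le Doussal, Majumdar and Schehr [1, 2] studied these limits for traps with a wall (see also [3], and [4] for smooth traps). In units where $\hbar^2/2m=k_F=1$, the limit near a wall at $x=0$ is

$$K(x,y)=\frac{\sin(x-y)}{\pi(x-y)}-\frac{\sin(x+y)}{\pi(x+y)}=\frac2\pi\int_0^1\sin kx\,\sin ky\,dk. \tag{1}$$

They found the same limit for a large class of non-uniform potentials inside the box.

The potential therefore has no effect on the limit, but it does control the approach to it. For a flat box of length $(N+\frac12)\pi$, the exact formula of [1] amounts to replacing $\sin t/(\pi t)$ in (1) by

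$$\frac{\sin t}{\pi(2N+1)\sin\frac t{2N+1}}=\frac{\sin t}{\pi t}\Big[1+\frac{t^2}{6(2N+1)^2}+\dots\Big].$$

The same rate $N^{-2}$ is found, after optimal rescaling, at the hard edges of the Jacobi and Laguerre ensembles [5, 6]. On a window $[0,L]$, which holds about $L/\pi$ particles, the expansion parameter is $L/N$. The expansion thus describes only a small fraction of the gas.

We ask how small the error can be made by the best choice of potential, and how many fermions must then lie outside the window. There is an elementary obstruction: $K_N$ has rank at most $N$. We show that local potentials, which produce only very special kernels of rank $N$, nevertheless essentially reach this bound.

Two lines of earlier work are close to ours. On lattices, finite-size effects are reduced by letting the couplings decay towards the boundary, as in Wilson's chain [7], smooth boundary conditions [8] and the sine-square deformation [9]. We borrow the idea of slowing down the particles at the Fermi level, but leave the kinetic energy unchanged.

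In numerical analysis, band-limited functions are integrated using the zeros of an eigenfunction as nodes, an idea going back to Carathéodory and Pisarenko [10, 11, 12]. For prolate nodes, Osipov and Rokhlin [13] bound the error at bandwidth $L$ by the square root of the concentration eigenvalue, up to polynomial factors. For a kernel we need bandwidth $2L$, an error of the order of the eigenvalue itself, and a potential that realizes the quadrature. We are not aware of an earlier determination of the optimum over potentials.

### 1.2 Main results

A *trap* is an operator $-\partial_x^2+V$ on $(0,R)$, where $L\le R\le\infty$, with Dirichlet conditions at the finite endpoints. The potential is real and bounded on bounded sets. The operator is required to be bounded below, with at least $N$ eigenvalues below its essential spectrum. The trap may depend on $L$ and $N$.

We regard $K_N$ and $K$ as operators on $L^2(0,L)$, with operator norm $\|\cdot\|$ and Schatten norms $\|\cdot\|_q$. The eigenvalues of $K$ are $\lambda_1>\lambda_2>\dots>0$. Throughout, $L\ge1$, and $C,c$ denote positive absolute constants.

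#### 1.2.1 Large windows at fixed accuracy

**Theorem 1.** *Fix $0<\varepsilon\le\frac12$. Let $N_\varepsilon(L)$ be the least $N$ for which some trap has $\|K_N-K\|\le\varepsilon$. As $L\to\infty$,*

$$N_\varepsilon(L)=\frac L\pi+\frac1{2\pi^2}\ln\frac{1-\varepsilon}{\varepsilon}\,\ln L+o(\ln L). \tag{2}$$

*This asymptotic value is attained by smooth potentials that vanish on $[0,L]$.*

The hard-edge kernel can thus describe a window containing all but logarithmically many of the particles.

#### 1.2.2 An explicit ramp and the full quantum state

For $s\ge1$, let $v(x)\in(0,1)$ solve

$$v'=-\frac{v^2(1-v^2)}s,\qquad v(L)=\Big(1+\frac{e^{-\pi s}}{2s}\Big)^{-1/2}.$$

The *ramp* is the trap on $(0,\infty)$ with $V=0$ on $(0,L)$ and $V=U$ on $[L,\infty)$, where

$$U=(1-v^2)\Big[1+\frac{v^2(5v^2-1)}{4s^2}\Big]. \tag{3}$$

This potential is non-decreasing and lies between $0$ and $1$. At infinity, $1-V\sim(s^2+\frac14)/x^2$. The function $v$ is the local Fermi wave vector. Since $v\sim s/x$, the time of flight grows like $x^2$, whereas the number of particles grows only like $\ln x$.

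Let $D\in[0,1]$ be the trace distance between the reduced many-body density matrices on $[0,L]$ of the trapped gas and of the infinite gas (1). It bounds the difference between the probabilities of any outcome of any measurement in the window. In particular, it bounds the total variation distance between the two point processes.

**Theorem 2.** *(a) For the ramp and every $N\ge\frac L\pi+\frac s{2\pi}\ln L+5s^2$,*

$$\|K_N-K\|\le Ce^{-\pi s},\qquad D\le Cse^{-\pi s}\ln(2L).$$

*(b) Let $L\to\infty$ and $N=\frac L\pi+\frac{\kappa+o(1)}{2\pi^2}\ln L\,\ln\ln L$, with $\kappa$ fixed. If $\kappa<1$, then $D\to1$ uniformly over all traps. If $\kappa>1$, then $D\to0$ for the ramp with $s=\frac{1+\kappa}{2\pi}\ln\ln L$.*

#### 1.2.3 Arbitrary particle number and window

**Theorem 3.** *For all $N\ge1$ and $L\ge1$,*

$$\lambda_{N+1}\le\inf_{\rm traps}\|K_N-K\|\le C\,\lambda_{N+1}\ln^2\frac{3L}{\lambda_{N+1}}. \tag{4}$$

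*In particular, for fixed $L$ and $N\to\infty$, the infimum equals $(eL/8N)^{4N}N^{O(1)}$.*

The potentials used for (4) are smooth. We do not claim that they are non-negative or that they vanish on the window.

#### 1.2.4 Higher dimensions

**Proposition 4.** *Let $d\ge2$. Consider a Fermi sea in $\mathbb R^{d-1}\times(0,R)$, with $L\le R<\infty$ and a bounded potential depending only on the last coordinate. Suppose that on the layer $\mathbb R^{d-1}\times(0,L)$ its kernel is within $\varepsilon$, in operator norm, of the $d$-dimensional hard-edge kernel of [1]. Then, per unit area, the layer holds at most a fraction $2\varepsilon$ of the fermions.*

Section 2 gives the lower bounds and the classical results that we use. Theorems 1, 2 and 3 are proved in Sections 3, 4 and 5, and Proposition 4 in Section 6. Two estimates are deferred to the appendices.

## 2. Determinantal structure and lower bounds

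### 2.1 General framework

We write $e_k(x)=\sin kx$ and $\hat u(k)=\int_0^Lu\,e_k\,dx$. The operator with kernel $\sin kx\sin ky$ is denoted $e_k\otimes e_k$, also for complex $k$.

Since $K_N$ has rank at most $N$, the min–max principle gives

$$\|K_N-K\|\ge\lambda_{N+1}. \tag{5}$$

By Wick's theorem, the two reduced states are the gauge-invariant quasi-free density matrices $\omega_{K_N}$ and $\omega_K$, and $D=\frac12\|\omega_{K_N}-\omega_K\|_1$. We have

$$1-\exp\Big(-\sum_{j>N}\lambda_j\Big)\le D\le\|K_N-K\|_1. \tag{6}$$

For finitely many modes, the upper bound is Theorem 1 of [14], written for number-conserving states. It extends to trace-class kernels by compressing to increasing finite-dimensional subspaces.

For the lower bound, let $\Pi$ project onto the orthogonal complement of the range of $K_N$. In the state $\omega_Q$, all modes in the range of $\Pi$ are empty with probability $\det(1-\Pi Q\Pi)$. This probability is $1$ for $Q=K_N$. For $Q=K$ it is at most $e^{-\operatorname{tr}\Pi K}$, and $\operatorname{tr}\Pi K\ge\sum_{j>N}\lambda_j$ by Ky Fan's principle.

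### 2.2 A reminder on prolate functions

The operator $K$ is the odd part of the sine kernel on $[-L,L]$. We use the following facts.

**(P1)** [15; 13, Section 3.1]. Let $Ku_0=\lambda_{N+1}u_0$ with $u_0\neq0$ real, and let $\psi=\hat u_0$. Then $\psi$ is a multiple of the prolate function of index $2N+1$, and $u_0(x)\propto\psi(x/L)$. For some $\chi>0$,

$$\mathcal L\psi=\chi\psi,\qquad \mathcal L=\partial_k(k^2-1)\partial_k+L^2k^2. \tag{7}$$

The zeros of $\psi$ are real and simple, and $\psi(1)\ne0$. Exactly $N$ zeros lie in $(0,1)$, and infinitely many lie in $(1,\infty)$.

**(P2)** [13, Theorem 4]. If $N\ge1$ and $L\le(N+\frac12)\pi$, then $\chi>L^2$.

**(P3)** (Landau–Widom [16]). For fixed $\varepsilon\in(0,1)$, the number of $\lambda_j>\varepsilon$ is given by the right side of (2). This is half the count for the sine kernel, whose eigenfunctions alternate in parity.

**(P4)** (Widom [17]). For fixed $L$ and $N\to\infty$, $\lambda_{N+1}\sim\big(eL/(8N+6)\big)^{4N+3}$.

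The lower bounds in Theorems 1 and 3 follow from (5) and (P3). The last assertion of Theorem 3 follows from (4) and (P4).

### 2.3 A reminder on the inverse spectral problem

We need the following case of the Gelfand–Levitan theorem [18]. Let $\rho$ be a positive measure on $(0,\infty)$ with a positive density on $(1,\infty)$. Suppose that $\nu=\rho-\frac2\pi dk$ satisfies $\int(1+k)^m\,d|\nu|<\infty$ for every $m$, and put $F(x,y)=\int\sin kx\sin ky\,d\nu(k)$. Then

$$A(x,y)+F(x,y)+\int_0^xA(x,z)F(z,y)\,dz=0,\qquad0\le y\le x, \tag{8}$$

has a unique solution, and $V(x)=2\frac d{dx}A(x,x)$ is smooth. Regard $A$ as a Volterra operator and put $\varphi_k=(1+A)e_k$. The Dirichlet operator $-\partial_x^2+V$ on $(0,\infty)$ is non-negative, and its spectral projector onto $\{k^2:k\in S\}$ is $\int_S\varphi_k\otimes\varphi_k\,d\rho(k)$. We call $\rho$ its spectral measure.

The traps constructed below live on the half-line. Compactly supported functions form a core for their quadratic forms. By min–max, adding a sufficiently distant second wall therefore changes $K_N$ by an arbitrarily small amount.

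## 3. Traps which are flat on the window

### 3.1 The reflection amplitude

A *reflection amplitude* is an analytic function $B$ on $\operatorname{Im}k>0$ with $|B|<1$ and $B(-\bar k)=\overline{B(k)}$. Put $\Theta=e^{2ikL}B$. By Herglotz's theorem there is an even positive measure $\rho$ on $\mathbb R$ with

$$\int\frac{\operatorname{Im}k}{|k-t|^2}\,d\rho(t)=2\operatorname{Re}\frac{1+\Theta(k)}{1-\Theta(k)}. \tag{9}$$

We use this correspondence in both directions.

*From $V$ to $B$.* Let $V\ge0$ be bounded and vanish on $(0,L)$. For $\operatorname{Im}k>0$, let $\phi$ be the solution at energy $k^2$ that is square integrable at infinity. Then

$$-\phi'(L)\overline{\phi(L)}=\int_L^\infty\big(|\phi'|^2+(V-k^2)|\phi|^2\big)dx.$$

Dividing by $-ik|\phi(L)|^2$ shows that $\phi'(L)/(ik\phi(L))$ has positive real part. It therefore equals $(1+B)/(1-B)$ for a reflection amplitude $B$, and $\phi\propto e^{ikx}-\Theta e^{-ikx}$ on the window. The Weyl function is $ik(1+\Theta)/(1-\Theta)$, so the spectral measure is $\rho|_{(0,\infty)}$.

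*From $B$ to $V$.* Suppose that $\rho|_{(0,\infty)}$ satisfies the hypotheses of Section 2.3. Put $\nu=\rho-\frac2\pi dk$ on $\mathbb R$ and $\Phi(\tau)=\frac12\int e^{-ik\tau}d\nu(k)$. Then $F(x,y)=\frac12[\Phi(x-y)-\Phi(x+y)]$, and

$$\int_0^\infty e^{ik\tau}\Phi(\tau)\,d\tau=\frac{2\Theta(k)}{1-\Theta(k)}.$$

Indeed, both sides have the same real part by (9), and both vanish at $i\infty$. The right side is $O(e^{-2L\operatorname{Im}k})$ for $\operatorname{Im}k\ge1$. By the Paley–Wiener theorem, the even function $\Phi$ vanishes on $[-2L,2L]$. Hence $F$, $A$ and $V$ all vanish on the window.

In both cases, filling every level below energy $1$ gives the kernel $K_\infty=\int_{(0,1)}e_k\otimes e_k\,d\rho$ on the window. Let $\Gamma_\alpha$ be the ray $\{1+te^{i\alpha}:t>0\}$.

**Lemma 5.** *Suppose that the boundary values of $B$ satisfy $|B|\le r<1$ almost everywhere on $|k|>1$. Then, for $\delta>0$,*

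$$\rho([1-\delta,1])\le\frac{8\delta}{1-\sqrt r}. \tag{10}$$

*For $0\le\alpha\le\pi/2$, as quadratic forms on real $u\in C_c^\infty(0,L)$,*

$$K-K_\infty=\frac4\pi\operatorname{Re}\int_{\Gamma_\alpha}\frac{\Theta}{1-\Theta}\,e_k\otimes e_k\,dk. \tag{11}$$

*Moreover, $\|K-K_\infty\|\le2r/(1-r)$.*

*Proof.* Seen from $\Gamma_\alpha$, the half-line $(1,\infty)$ has harmonic measure $1-\alpha/\pi$. Hence $|B|\le r^{1-\alpha/\pi}\le\sqrt r$ on $\Gamma_\alpha$. Evaluating (9) at $1+i\delta$ gives (10). In particular, $\rho$ has no atom at $1$.

On $(1,\infty)$ the measure $\rho$ has density $\frac2\pi\operatorname{Re}\frac{1+\Theta}{1-\Theta}$. Completeness of the eigenfunctions, with and without the potential, gives

$$K_\infty+\int_1^\infty e_k\otimes e_k\,d\rho=1=K+\frac2\pi\int_1^\infty e_k\otimes e_k\,dk.$$

This proves (11) for $\alpha=0$, and the norm bound follows from Plancherel's identity. The contour may be rotated because $e^{ikL}\hat u(k)$ decays faster than any power in the closed upper half-plane. ∎

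### 3.2 An optimal amplitude: proof of Theorem 1

Fix $s>0$ and $J\ge1$, and put $a=1+J/L$. Here $C_s$ denotes constants depending only on $s$. With principal branches, define

$$g_a(k)=\ln\frac{a+k}{a-k},\qquad B=\exp i\Big[s\,g_1+J(g_1-g_a)+k(4-k^2)^{-1/4}\Big].$$

The function $\operatorname{Im}g_a/\pi$ is the harmonic measure of $\{|t|>a\}$. All three terms in the bracket have positive imaginary part, and $B$ is a reflection amplitude. The three terms give, respectively,

- $|B|\le r:=e^{-\pi s}$ for real $|k|>1$;
- $|B(1+i\eta)|\le e^{-\pi J/4}$ for $0<\eta\le J/L$;
- $|B|\le e^{-\sqrt{|k|/2}}$ for real $|k|>2$.

Section 3.1 thus provides a smooth potential that vanishes on $[0,L]$.

*Number of particles.* On $[0,1)$ we have $\Theta=e^{i\vartheta}$, where $\vartheta$ increases from $0$ to $\infty$. The spectrum below $1$ therefore consists of the levels $k_j^2$ with $\vartheta(k_j)=2\pi j$, $j\ge1$. We fill those with $k_j\le1-\delta$, where $\delta=1/(JL)$. Their number satisfies

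$$N\le\frac1{2\pi}\Big[2L+s\ln(2JL)+J\ln(1+J^2)+1\Big]. \tag{12}$$

By (10), $\|K_\infty-K_N\|\le L\rho([1-\delta,1])\le C_s/J$.

*Error.* For $k=1+i\eta$ and $0\le x,y\le L$, expanding the sines gives

$$\Big|\frac{\Theta}{1-\Theta}\sin kx\sin ky+\frac B4e^{ik(2L-x-y)}\Big|\le C_s|B|e^{-L\eta}.$$

Insert this in (11) with $\alpha=\pi/2$. The remainder contributes an operator of norm at most

$$C_sL\int_0^\infty|B(1+i\eta)|e^{-L\eta}d\eta\le C_s\big(e^{-\pi J/4}+e^{-J}\big).$$

For the main term put $f(k)=\int_0^Lu(x)e^{ik(L-x)}dx$. Rotating back to the real axis, its quadratic form is $-\frac1{2\pi}\int_{|k|>1}Bf^2dk$.

We estimate this as in the easy half of Nehari's theorem [19]. By analyticity, $\int_{\mathbb R}Bf^2dk=0$. With $\beta=r/(1+r)$ we have $(1-\beta)r=\beta$, so

$$\Big|\int_{|k|>1}Bf^2\Big|=\Big|(1-\beta)\int_{|k|>1}Bf^2-\beta\int_{|k|<1}Bf^2\Big|\le\beta\int_{\mathbb R}|f|^2=2\pi\beta\|u\|^2.$$

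Altogether,

$$\|K_N-K\|\le\frac1{1+e^{\pi s}}+\frac{C_s}J.$$

If $\pi s>\ln\frac{1-\varepsilon}\varepsilon$, this is less than $\varepsilon$ for some $J$ independent of $L$. By (12), $N_\varepsilon(L)\le\frac L\pi+\frac s{2\pi}\ln L+O(1)$. Letting $\pi s$ decrease to $\ln\frac{1-\varepsilon}{\varepsilon}$ completes the proof. ∎

## 4. The inverse-square ramp

### 4.1 Exact solution

Extend $v$ and $U$ to the whole line, and define $\theta$ by $v^{-2}=1+e^{2\theta/s}$. Then $d\theta/dx=v$, and (3) reads $U=1-v^2+v^{1/2}(v^{-1/2})''$. The substitution $\phi=v^{-1/2}Y(\theta)$ turns $-\phi''+U\phi=k^2\phi$ into

$$Y''+\big[k^2+(k^2-1)e^{2\theta/s}\big]Y=0. \tag{13}$$

This way of producing solvable potentials is that of Natanzon [20]. At $k=1$ the solutions oscillate indefinitely. The ramp therefore has infinitely many levels below its essential spectrum $[1,\infty)$.

For real $k>1$, the solution that is outgoing at $+\infty$ is the Hankel function

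$$Y=H^{(1)}_{isk}\big(s\sqrt{k^2-1}\,e^{\theta/s}\big),\qquad H^{(1)}_{isk}\propto e^{\pi sk}J_{isk}-J_{-isk}.$$

Write $\phi=a_+e^{ikx}+a_-e^{-ikx}$ and $\phi'=ik(a_+e^{ikx}-a_-e^{-ikx})$. The behaviour of $J_{\pm isk}$ at small argument gives $|a_-/a_+|\to e^{-\pi sk}$ as $x\to-\infty$. The current is positive, so $|a_-|<|a_+|$ everywhere, and

$$\big|(a_-/a_+)'\big|=\frac{U|\phi|^2}{2k|a_+|^2}\le\frac{2U}k.$$

At $x=L$ we have $e^{2\theta/s}=e^{-\pi s}/(2s)$. Since $0\le U\le2(1-v^2)$, it follows that $\int_{-\infty}^LU\,dx\le\frac12e^{-\pi s}$.

Because $U-1$ is integrable at $+\infty$, the outgoing solution is the boundary value of the square integrable one. Hence $|B(k)|=|a_-/a_+|(L)$, and

$$|B(k)|\le e^{-\pi sk}+\frac{e^{-\pi s}}k\le\frac rk\quad(k>1),\qquad r:=2e^{-\pi s}<0.09. \tag{14}$$

### 4.2 Proof of Theorem 2

Lemma 5 gives $\|K-K_\infty\|\le Ce^{-\pi s}$.

For the trace norm, we bound $\ln|B|$ by the Poisson integral of its boundary values. By (14),

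$$|B(k)|\le\sqrt2\,r^{1-\alpha/\pi}/|k+i|\qquad\text{on }\Gamma_\alpha.$$

Take $\alpha=1/s$, so that $r^{-\alpha/\pi}\le e$. At $k=1+te^{i\alpha}$,

$$|e^{2ikL}|\,\|e_k\otimes e_k\|_1\le\int_0^Le^{-2(L-x)\operatorname{Im}k}dx\le\min(L,s/t).$$

Formula (11) now gives

$$\|K-K_\infty\|_1\le Cr\int_0^\infty\frac{\min(L,s/t)}{1+t}\,dt\le Cse^{-\pi s}\ln(2L).$$

Next put $\delta=e^{-\pi s}/L$, and consider a level with $k_j\le1-\delta$. Its eigenfunction has $j-1$ positive zeros, of which at most $L/\pi$ lie in $(0,L]$. The bracket in (13) is at most $1$, and it is negative once $e^{2\theta/s}\ge1/\delta$. Sturm's comparison theorem gives

$$j\le\frac L\pi+\frac s{2\pi}\ln\big(2sLe^{2\pi s}\big)+3\le\frac L\pi+\frac s{2\pi}\ln L+5s^2.$$

Under the hypothesis of (a), all these levels are occupied. By (10), $\|K_\infty-K_N\|_1\le CL\delta=Ce^{-\pi s}$. Together with (6), this proves (a).

The case $\kappa>1$ of (b) follows by substitution. For $\kappa<1$ we use the estimate

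$$\#\Big\{j:\lambda_j>\frac1{\ln L}\Big\}\ge\frac L\pi+\frac{1-o(1)}{2\pi^2}\ln L\,\ln\ln L, \tag{15}$$

proved in Appendix A. It implies

$$\sum_{j>N}\lambda_j\ge\frac{1-\kappa-o(1)}{2\pi^2}\ln\ln L\to\infty.$$

By (6), $D\to1$ uniformly over all traps. ∎

## 5. Arbitrary particle number and window

We now prove the upper bound in (4). Put $\lambda=\lambda_{N+1}$ and $\Lambda=\ln(3L/\lambda)\ge1$. Every trap has $\|K_N-K\|\le1$, so we may assume that $\lambda\Lambda^2$ is smaller than a suitable absolute constant.

This assumption forces $\chi>L^2$. Otherwise (P2) would give $L>(N+\frac12)\pi$. The eigenvalue $\lambda_{N+1}$ increases with $L$. At $L=(N+\frac12)\pi$ it is positive, and it tends to $\frac12$ as $N\to\infty$ by (P3). We would therefore have $\lambda\ge c$.

### 5.1 Choice of the occupied levels

The transforms $\hat u$ make up the space $\mathcal P$ of odd entire functions of exponential type at most $L$ that are square integrable on $\mathbb R$. On $\mathcal P$, the form of $K-\lambda$ is

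$$[f,g]=\frac2\pi\int_0^\infty\big(\mathbf 1_{k<1}-\lambda\big)f\bar g\,dk.$$

The function $\psi$ of (P1) satisfies $[\psi,\cdot]=0$. For each positive zero $t$ of $\psi$, define

$$h_t=\frac{\psi}{k^2-t^2}\in\mathcal P,\qquad\ell_t=\frac{h_t}{h_t(t)},\qquad w_t=[\ell_t,\ell_t].$$

If $f\in\mathcal P$ vanishes at $t$, then $[f,h_t]=[f/(k^2-t^2),\psi]=0$. Hence

$$[f,\ell_t]=w_tf(t)\qquad\text{for all }f\in\mathcal P. \tag{16}$$

Take $f=(1-k^2)\ell_t$. The integrand of $[f,\ell_t]$ is then non-negative, so $(1-t^2)w_t>0$. The $N$ zeros below $1$ thus have positive weights, and all the others have negative weights.

Two integrations by parts give

$$\psi(k)=-u_0(L)\frac{\cos kL}{k}+O\big(e^{L|\operatorname{Im}k|}|k|^{-2}\big),\qquad u_0(L)\ne0.$$

The large zeros are therefore asymptotically equidistant, with $|\psi'(t)|\asymp1/t$. For $u\in C_c^\infty(0,L)$, the ratio $\hat u/\psi$ tends to zero on the circles $|k|=m\pi/L$. Its partial fraction expansion reads $\hat u=\sum_t\hat u(t)\ell_t$. This series converges in $\mathcal P$, since $\hat u(t)$ decays faster than any power and $\|\ell_t\|$ grows at most polynomially. By (16), $[\hat u,\hat u]=\sum_tw_t|\hat u(t)|^2$.

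Define $Q=\sum_{t<1}w_t\,e_t\otimes e_t$ and $M=Q-K+\lambda$. We have shown that

$$\langle u,Mu\rangle=\sum_{t>1}|w_t|\,|\hat u(t)|^2,\qquad u\in C_c^\infty(0,L). \tag{17}$$

**Lemma 6.** *If $\chi>L^2$, the zeros $t>1$ are at least $\pi/(2L)$ apart and satisfy $|w_t|\le C\lambda\Lambda/L$.*

The proof is in Appendix B. For points with this separation, the Plancherel–Pólya inequality gives $\sum_t|\hat u(t)|^2\le CL\|u\|^2$. Hence $0\le M\le C\lambda\Lambda$, and

$$\|Q-K\|\le C\lambda\Lambda. \tag{18}$$

### 5.2 Construction of the potential

Apply Section 2.3 to

$$\rho=\sum_{t<1}w_t\delta_t+\frac2\pi\mathbf 1_{k>1}\,dk.$$

The resulting trap has exactly $N$ levels below $1$. On the window,

$$F=Q-K,\qquad K_N=(1+A)Q(1+A)^*. \tag{19}$$

It remains to estimate $A$. Let $m=\lceil4L+\Lambda\rceil$. Approximating $e_k$ by the first $m$ terms of its Taylor series gives

$$\sum_{j>m}\lambda_j\le L\Big(\frac{L^{2m+1}}{(2m+1)!}\Big)^2\le Le^{-4m}<\lambda.$$

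In particular $N<m$. So $F$ differs from an operator of rank at most $2m$ by less than $\lambda$ in trace norm. With $q=2+\ln m\le C\Lambda$, the bound (18) gives $\|F\|_q\le C\lambda\Lambda$.

Let $\mathcal T$ denote the truncation of a kernel to $y<x$. By the theorem of Macaev and Gohberg–Krein [21], $\|\mathcal TX\|_q\le Cq\|X\|_q$ for $q\ge2$. Equation (8) reads $A=-\mathcal T(F+AF)$, and $A$ is Hilbert–Schmidt on the window. Hence

$$\|A\|_q\le Cq\big(\|F\|_q+\|A\|_q\|F\|\big)\le C\lambda\Lambda^2\big(1+\|A\|_q\big).$$

Since $\lambda\Lambda^2$ is small, $\|A\|\le C\lambda\Lambda^2$. Equations (18) and (19) give $\|K_N-K\|\le C\lambda\Lambda^2$, which proves Theorem 3. ∎

## 6. Flat walls in higher dimensions

Take the Fourier transform along the wall, with wave vector $\mathbf l\in\mathbb R^{d-1}$. As shown in [1], the $d$-dimensional hard-edge kernel has the fibres

$$\frac2\pi\int_0^{\sqrt{(1-|\mathbf l|^2)_+}}e_k\otimes e_k\,dk.$$

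On $L^2(0,L)$ these depend continuously on $\mathbf l$. A trap with transverse levels $E_j$ and Fermi energy $\mu$ has the fibres $\sum_{E_j<\mu-|\mathbf l|^2}\phi_j\otimes\phi_j$. These jump by $\phi_j\otimes\phi_j$ across the sphere $|\mathbf l|^2=\mu-E_j$.

If the two families are within $\varepsilon$ of each other for almost every $\mathbf l$, each jump has norm at most $2\varepsilon$. Thus $\int_0^L\phi_j^2\,dx\le2\varepsilon$ for every occupied band. Summing over the occupied states proves Proposition 4. ∎

The flat box with $\mu=1$ already attains this order. The measure $\frac2R\sum_{j\ge1}\delta_{j\pi/R}-\frac2\pi dk$ gives every interval a mass of modulus at most $2/R$. Also $\int_0^\infty|(\hat u^2)'|\,dk\le\pi L\|u\|^2$. The error of the box is therefore at most $2\pi L/R$, while for large $R$ the layer holds a fraction of order $L/R$ of the particles.

## 7. Conclusion

In one dimension and at zero temperature, locality of the potential places almost no restriction on how well $N$ fermions can reproduce the hard edge. The rank bound is attained to second order at fixed accuracy, and up to a logarithmic factor for all $N$ and $L\ge1$. The gain relies on tuning the potential to a single Fermi energy. It is lost for planar traps in $d\ge2$, where the motion along the wall probes all lower energies at once.

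Several questions remain open. We do not know whether the logarithmic factor in (4) can be removed. The lower bound in Theorem 2(b) uses a measurement that is not diagonal in position, so the threshold for the point process alone may be smaller. We have also not treated the Bessel and crossover kernels of [1], nor positive temperature.

## Appendix A. Eigenvalues larger than $1/\ln L$

Extensions of (P3) to shrinking thresholds are studied in [22]. We give a direct proof of the case (15) that we need.

Let $P$ project onto negative frequencies in $L^2(\mathbb R)$, and let $T$ be its compression to $L^2(0,\infty)$. The Fourier transform of $y^{-1/2+i\xi}\mathbf 1_{y>0}$ has squared modulus proportional to $|p|^{-1}e^{\pi\xi\operatorname{sgn}p}$. Hence, under the substitution $g(y)=y^{-1/2}G(\ln y)$, the operator $T$ acts on $G$ as the Fourier multiplier $\tau(\xi)=1/(1+e^{2\pi\xi})$.

Fix $0<\eta<\frac14$, and a real smooth function $\gamma$ supported in $[0,1+\eta]$ with $\sum_{n\in\mathbb Z}\gamma(\cdot+n)^2=1$. Put

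$$\epsilon=\frac1{\ln L},\qquad X=\frac{1-2\eta}{1+\eta}\ln L,\qquad\Xi=\frac{\ln\ln L}{2\pi}-2.$$

The functions

$$G_\xi(z)=X^{-1/2}\gamma\Big(\frac{z-\eta\ln L}X\Big)e^{i\xi z},\qquad\xi\in\frac{2\pi}X\mathbb Z\cap[2,\Xi],$$

are orthonormal. Let $\mathcal S$ be the span of the corresponding functions $g$. Its dimension is $X(\Xi-2)/2\pi+O(1)$. For large $L$, every $g\in\mathcal S$ is supported in $[L^\eta,L^{1-\eta}]$ and satisfies $\|g'\|\le L^{-\eta/2}\|g\|$.

Since $\gamma$ is smooth, the part of $G$ with frequencies outside $[1,\Xi+1]$ has norm $O_\eta(X^{-2})\|g\|$. On that interval $3\epsilon\le\tau\le\frac14$. Thus

$$\|(T-\tfrac14)g\|\le(\tfrac14-2\epsilon)\|g\|,\qquad g\in\mathcal S.$$

Put $y=L-x$, and consider $u=e^{iy}g+e^{-iy}\bar h$ with $g,h\in\mathcal S$ and $\|g\|^2+\|h\|^2=1$. The second term of (1), restricted to the support of $u$, has Hilbert–Schmidt norm at most $L^{-\eta/2}$. The first term is the projector onto frequencies in $[-1,1]$. It maps $e^{iy}g$ to $e^{iy}Pg$, with an error of norm at most $\|g'\|$. Therefore, in $L^2(0,L)$,

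$$(K-\tfrac14)u=e^{iy}(T-\tfrac14)g+e^{-iy}\overline{(T-\tfrac14)h}+O(L^{-\eta/2}).$$

We bound the norm of the right side by its norm on $y>0$. The cross terms, here and in $\|u\|^2$, are $O(L^{-\eta/2})$. This follows from $|\int_0^\infty e^{2iy}\Psi\,dy|\le\int_0^\infty|\Psi'|\,dy$ and the fact that $P$ commutes with differentiation.

It follows that $\|(K-\frac14)u\|<(\frac14-\epsilon)\|u\|$ for all non-zero $u$ in a space of dimension $2\dim\mathcal S$. So $K$ has at least that many eigenvalues in $(\epsilon,\frac12)$. By (P3), a further $L/\pi+o(\ln L)$ eigenvalues exceed $\frac12$. Letting $L\to\infty$ and then $\eta\to0$ gives (15). ∎

## Appendix B. The negative weights: proof of Lemma 6

Put $b=\sqrt\chi/L>1$ and $p=k^2-1$, and choose the sign of $\psi$ so that $\psi(1)>0$. Equation (7) becomes

$$(p\psi')'=L^2(b^2-k^2)\psi.$$

In particular, $\psi$ and $\psi'$ are positive on $(1,b]$.

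### B.1 Position of the turning point

On $[0,1]$ the function $\psi^2+(1-k^2)\psi'^2/\big(L^2(b^2-k^2)\big)$ is non-decreasing. Hence $|\psi|\le\psi(1)$ there.

On $[1,\frac{1+b}2]$ we have $p\le\frac12(b^2-1)\le b^2-k^2$. So $\psi'(k)\ge L^2\int_1^k\psi$, which implies $\psi(k)\ge\psi(1)\cosh L(k-1)$. Therefore

$$\lambda=\frac{\int_0^1\psi^2}{\int_0^\infty\psi^2}\le\frac{4L}{\sinh L(b-1)},\qquad\text{so}\qquad L(b-1)\le2\Lambda. \tag{20}$$

### B.2 Separation of the zeros

For $k>b$ put $g=L^2(k^2-b^2)/p$. This function increases from $0$ to $L^2$. The function $z=-\psi'/\psi$ satisfies $z'=z^2+g-(p'/p)z$, so $z'\le z^2+L^2$ wherever $z\ge0$.

It therefore needs a distance of at least $\pi/(2L)$ to go from $0$ to $+\infty$. It is negative at $b$ and just after each zero of $\psi$. Hence the zeros $t>1$ are at least $\pi/(2L)$ apart, and all satisfy $t\ge b+\pi/(2L)$.

### B.3 A conserved quantity

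We have $h_t=\hat u_t$, where $-u_t''-t^2u_t=u_0$ and $u_t(L)=u_t'(L)=0$. The function $u_t$ is smooth, and $\psi(t)=0$ gives $u_t(0)=0$.

For smooth $u$ with $u(0)=0$, integration by parts gives

$$\mathcal L\hat u=\widehat{\mathcal L'u},\qquad\mathcal L'=\partial_x(x^2-L^2)\partial_x+x^2.$$

On smooth functions vanishing at the origin, $\mathcal L$ is symmetric in $L^2(0,1)$ and $\mathcal L'$ is symmetric in $L^2(0,L)$. Hence $[\mathcal Lh_t,h_{t'}]$ is symmetric in $t$ and $t'$.

For distinct positive zeros $t,t'$, equations (7) and (16) give

$$[\mathcal Lh_t,h_{t'}]=w_{t'}\,h_{t'}(t')\,(\mathcal Lh_t)(t')=-\frac{2\,w_{t'}\,p(t')\,\psi'(t')^2}{(t'^2-t^2)^2}.$$

It follows that $w_t\,p(t)\,\psi'(t)^2$ does not depend on $t$.

### B.4 Comparison with the zeros at infinity

By (17), $M\ge|w_t|\,e_t\otimes e_t$ for every zero $t>1$. The operator $M-\lambda$ is compact. As $t\to\infty$, the function $e_t$ tends weakly to zero and $\|e_t\|^2\to L/2$. Testing the inequality on $e_t$ gives

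$$\limsup_{t\to\infty}|w_t|\le2\lambda/L. \tag{21}$$

The function $Y=\sqrt p\,\psi$ solves $Y''+(g+p^{-2})Y=0$. Since $g$ is increasing, $S=Y^2+Y'^2/g$ satisfies

$$S'\le\frac S{\sqrt g\,p^2}\le\frac S{4L(k-b)^2}.$$

By B.2, $S(t')\le e^{1/(2\pi)}S(t)\le2S(t)$ for zeros $1<t<t'$. By B.3, $S(t)=p(t)\psi'(t)^2/g(t)$ is a constant multiple of $1/(|w_t|g(t))$. Thus

$$|w_t|\,g(t)\le2|w_{t'}|\,g(t')\le2L^2|w_{t'}|.$$

Letting $t'\to\infty$ and using (21), B.2 and (20), we obtain

$$|w_t|\le\frac{4\lambda}L\,\frac{t^2-1}{t^2-b^2}\le\frac{4\lambda}L\Big(1+\frac{b-1}{t-b}\Big)\le\frac{12\lambda\Lambda}L.\qquad∎$$

## References

1. B. Lacroix-A-Chez-Toine, P. Le Doussal, S. N. Majumdar, G. Schehr, *Non-interacting fermions in hard-edge potentials*, J. Stat. Mech. (2018) 123103, arXiv:1806.07481.
2. B. Lacroix-A-Chez-Toine, P. Le Doussal, S. N. Majumdar, G. Schehr, EPL **120**, 10006 (2017).
3. F. D. Cunden, F. Mezzadri, N. O'Connell, J. Stat. Phys. **171**, 768 (2018).
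4. A. Deleporte, G. Lambert, *Universality for free fermions and the local Weyl law for semiclassical Schrödinger operators*, arXiv:2109.02121.
5. L. Moreno-Pozas, D. Morales-Jimenez, M. R. McKay, Nucl. Phys. B **947**, 114724 (2019).
6. P. J. Forrester, A. K. Trinh, Stud. Appl. Math. **143**, 315 (2019).
7. K. G. Wilson, Rev. Mod. Phys. **47**, 773 (1975).
8. M. Vekić, S. R. White, Phys. Rev. Lett. **71**, 4283 (1993).
9. A. Gendiar, R. Krcmar, T. Nishino, Prog. Theor. Phys. **122**, 953 (2009).
10. V. F. Pisarenko, Geophys. J. R. Astron. Soc. **33**, 347 (1973).
11. G. Beylkin, L. Monzón, Appl. Comput. Harmon. Anal. **12**, 332 (2002).
12. H. Xiao, V. Rokhlin, N. Yarvin, Inverse Problems **17**, 805 (2001).
13. A. Osipov, V. Rokhlin, Appl. Comput. Harmon. Anal. **36**, 108 (2014), arXiv:1301.1707.
14. L. Bittel, A. A. Mele, J. Eisert, L. Leone, *Optimal trace-distance bounds for free-fermionic states: Testing and improved tomography*, arXiv:2409.17953.
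15. D. Slepian, H. O. Pollak, Bell Syst. Tech. J. **40**, 43 (1961).
16. H. J. Landau, H. Widom, J. Math. Anal. Appl. **77**, 469 (1980).
17. H. Widom, Arch. Rational Mech. Anal. **17**, 215 (1964). See also A. Bonami, A. Karoui, arXiv:1509.02646, Eq. (5).
18. I. M. Gelfand, B. M. Levitan, Izv. Akad. Nauk SSSR Ser. Mat. **15**, 309 (1951); B. M. Levitan, M. G. Gasymov, Russian Math. Surveys **19**(2), 1 (1964).
19. Z. Nehari, Ann. of Math. **65**, 153 (1957).
20. G. A. Natanzon, Theor. Math. Phys. **38**, 146 (1979).
21. I. C. Gohberg, M. G. Krein, *Theory and Applications of Volterra Operators in Hilbert Space* (AMS, 1970), Chapter III.
22. A. Azimifard, *Uniform sine-kernel determinant asymptotics, tail-side quantiles, and prolate eigenvalue bounds*, arXiv:2608.15808.
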